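# Interacting Frequencies Are Asymptotically Optimal, up to a Constant, for Smooth Targets on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Romero and Alquézar hypothesized that a sequential network converges faster when each new hidden unit is selected by the error left after refitting all the coefficients (*SAOCIF*, or orthogonal least squares) than when it is selected to match the residue. We prove a precise form of this hypothesis. The setting is that of threshold and ReLU$^k$ networks without hidden biases and with a free polynomial term, under the population squared error for uniform inputs on the sphere $S^d$.

For every smooth target and all large $N$, the error of *SAOCIF* with $N$ units is within a constant factor of that of the best $N$-unit network. The constant depends only on $d$, $k$ and the accuracy of the selection step. Matching the residue obeys a different asymptotic law, which can be worse by an arbitrarily large factor. When the density of units representing the target has a strong enough power singularity, matching the residue loses a power of $N$, while *SAOCIF* stays optimal. The guarantee for *SAOCIF* extends to every target of finite variation, with probability tending to one, after an arbitrarily small random shift.

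## 1 Introduction

A network with one hidden layer can be built by adding one unit at a time and freezing its non-linear weights, or *frequencies*. Only the linear weights, or *coefficients*, are recalculated. There are two natural ways to choose the new frequency. The first takes the unit most correlated with the residue. This is Orthogonal Matching Pursuit, called *OCMPR* in [Romero and Alquézar 2006]. The second takes the unit that leaves the smallest error after all the coefficients have been refitted. This is their *SAOCIF*.

Romero and Alquézar argued that the second rule gives a sequential method the global character of joint training, and should therefore converge faster than the first. They supported this with experiments and left its proof open. Later theory went the other way. Matching the residue is now known to attain the optimal worst-case rate for ReLU$^k$ networks [Siegel and Xu 2022]. For *SAOCIF* with these units, we know of no published rate better than $N^{-1/2}$.

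In this work we compare both rules with the best network, target by target. Write a smooth target on $S^d$ as an integral of units against a density $m$, and put

$$\alpha=\frac12+\frac{2k+1}{2d},\qquad p=\frac{2d}{2d+2k+1},\qquad q=\frac{d}{d+2k+1}.$$

For the networks defined in section 3, the errors as $N\to\infty$ are those of table 1, up to constants that do not depend on the target.

| Method | Error with $N$ units |
|---|---|
| Best network (all frequencies optimized jointly) | $\Vert m\Vert_p\,N^{-\alpha}$ |
| *SAOCIF* | $\Vert m\Vert_p\,N^{-\alpha}$ |
| *OCMPR* | $(\Vert m\Vert_1\Vert m\Vert_q)^{1/2}\,N^{-\alpha}$ |

Table 1: Asymptotic errors for a fixed smooth target.

Thus freezing the frequencies costs *SAOCIF* only a bounded factor. By Hölder's inequality the last entry is never smaller than the other two, and its ratio to them is unbounded over smooth targets. When $m$ has a power singularity of order greater than $d$, even the exponents differ.

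The reason can be seen informally. Let $s=k+1/2$, and suppose that the selected frequencies leave a gap of radius $\rho$. A unit in the gap has correlation about $|m|\rho^{d+2s}$ with the residue, and lies at distance about $\rho^s$ from the span of the previous units. Adding it reduces the squared error by about $m^2\rho^{2d+2s}$, which is also the squared error due to the gap. So *SAOCIF* equalizes the errors of the gaps, as an optimal network does. Matching the residue equalizes their correlations, and puts too few units where $|m|$ is large.

Section 2 reviews earlier work. Section 3 gives the definitions and main results, and section 4 extends them to other families of units. Examples are given in section 5, and conclusions in section 6. The main proofs are in the appendices.

## 2 Rates for Sequential Approximations

### 2.1 Matching the Residue

Orthogonal Matching Pursuit [Pati et al. 1993] has rate $N^{-1/2}$ on the convex hull of any bounded dictionary [DeVore and Temlyakov 1996], like the earlier schemes of [Jones 1992; Barron 1993]. In [Siegel and Xu 2022; Li and Siegel 2024] this is improved to the decay rate of the entropy numbers of the hull, which is $N^{-\alpha}$ for ReLU$^k$ units. These bounds are optimal over the class, but they do not compare the algorithm with the best network for a given target.

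### 2.2 Interacting Frequencies

The selection rule of *SAOCIF* is also that of Orthogonal Least Squares [Chen et al. 1991] and of the methods in [Rebollo-Neira and Lowe 2002; Vincent and Bengio 2002]. Its rate $N^{-1/2}$ is proved in [Barron et al. 2008]. The entropy argument does not carry over directly, because it needs the most correlated unit to be the one that is added.

In kernel interpolation the two rules are called $f/P$-greedy and $f$-greedy. The bounds of [Wenzel et al. 2023; Santin et al. 2024] improve with the smoothness of the kernel for $f$-greedy, but not for $f/P$-greedy.

### 2.3 Comparisons with the Best Approximation

The usual comparisons of a greedy algorithm with the best $N$-term approximation assume incoherence or a related property [Livshitz and Temlyakov 2014; Cohen et al. 2017]. A continuous family of units has no such property.

Constants of the form $\|m\|_p$ with $p<1$ are classical in quantization [Zador 1982] and for free-knot splines [Barrow and Smith 1978]. Proposition 1 below adapts the standard lower bound of these theories. The results closest in spirit to Theorem 1 concern greedy triangulations for convex functions [Cohen and Mirebeau 2012] and greedy quantization [Luschgy and Pagès 2015]. There the error is a sum over cells, whereas here every unit is global and every step changes all the coefficients.

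We also use the idea of sampling inequalities [Narcowich et al. 2005], the absorption argument of [Simon 1997], and random perturbation of the instance as in smoothed analysis [Spielman and Teng 2004].

## 3 Definitions and Main Results

### 3.1 Definitions

Fix integers $d\geqslant1$ and $k\geqslant0$, and set

$$s=k+\tfrac12,\qquad \tau=s+\tfrac d2,\qquad \alpha=\frac\tau d,\qquad p=\frac d{d+s},\qquad q=\frac d{d+2s}. \tag{1}$$

Then $2\alpha=2/p-1=1/q$. Let $H$ be the space of functions in $L^2(S^d)$ with parity $(-1)^{k+1}$. The unit with frequency $\omega\in S^d$ is

$$v_\omega(x)=\operatorname{sign}(\omega\cdot x)(\omega\cdot x)^k .$$

The frequency space $\Omega$ is $S^d$ with $\omega$ and $-\omega$ identified. Functions on $\Omega$ have the same parity as those of $H$. We write $|\omega-y|$ for the distance in $\Omega$, and $W^\tau$ for the $L^2$ Sobolev space of order $\tau$ on $\Omega$.

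For a target $f\in H$ and a finite set $A\subset\Omega$, let $E(A)$ be the squared distance from $f$ to the span of $\{v_\omega:\omega\in A\}$. The error of the best network is $\sigma_N(f)=\inf_{|A|\leqslant N}E(A)^{1/2}$.

**Definition.** Fix $0<\gamma\leqslant1$. Let $A_0=\emptyset$ and $A_{N+1}=A_N\cup\{\omega_{N+1}\}$, and let $X_N$ be the orthogonal projection of $f$ onto the span of the units with frequencies in $A_N$.

1. The sequence is a run of *SAOCIF* if, at every step,
$$E(A_N)-E(A_{N+1})\geqslant\gamma\sup_\omega\big(E(A_N)-E(A_N\cup\{\omega\})\big).$$
2. It is a run of *OCMPR* if, at every step,
$$\langle f-X_N,v_{\omega_{N+1}}\rangle^2\geqslant\gamma\sup_\omega\langle f-X_N,v_\omega\rangle^2 .$$

**Remarks.**

1. The ReLU$^k$ unit (the threshold unit if $k=0$) equals $\frac12v_\omega+\frac12(\omega\cdot x)^k$, and the second term is orthogonal to $H$. So the definition describes ReLU$^k$ networks with a free homogeneous polynomial of degree $k$. This term is an output bias for $k=0$ and one linear unit for $k=1$. A part of the target orthogonal to all such networks affects neither rule, and is left out of the error.
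2. Every $f\in H$ equals $\int v_\omega\,d\mu(\omega)$ for a unique distribution $\mu\in W^{-\tau}$, its *density* (see section 4). The density is smooth if and only if $f$ is smooth.
3. The target has *finite variation* if $\mu$ is a finite measure. In that case $\|\mu\|$ is its total variation, and $m$ is the density of its absolutely continuous part.
4. With several outputs, the frequencies are shared and the squared errors are added.

Constants $c,C$ depend only on $d$, $k$ and $\gamma$. Constants $c_f,C_f$ may also depend on the target. We write $\|m\|_p=(\int|m|^p)^{1/p}$ also when $p<1$.

**Definition.** A nonzero target is *regular* if, outside a finite set $\Sigma$, its density is a $C^\infty$ function $m$, and every $z\in\Sigma$ has an *order* $a\in(0,d+s)$ such that, for small $\rho$:

1. $c_f|\omega-z|^{-a}\leqslant|m(\omega)|\leqslant C_f|\omega-z|^{-a}$ on $B(z,\rho)\setminus\{z\}$.
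2. $|\langle\mu,\varphi\rangle|\leqslant C_f\rho^{d+s-a}\|\varphi\|_{W^\tau}$ for every $\varphi$ supported in $B(z,\rho)$.

Every nonzero smooth target is regular, with $\Sigma=\emptyset$. The second condition excludes a stronger singularity concentrated at $z$ itself.

### 3.2 Comparison with the Best Network

**Proposition 1.** If $f$ is regular or has finite variation, then

$$\liminf_{N\to\infty}N^\alpha\sigma_N(f)\geqslant c\|m\|_p .$$

This is proved in Appendix B.

**Theorem 1.** For every regular target, every run of *SAOCIF* satisfies

$$\limsup_{N\to\infty}N^\alpha\|f-X_N\|\leqslant C\|m\|_p,\qquad\text{and hence}\qquad\limsup_{N\to\infty}\frac{\|f-X_N\|}{\sigma_N(f)}\leqslant C .$$

This is proved in Appendix C.

A rough density can cancel inside a gap, so that no single unit reveals the error there. The next result shows that an arbitrarily small change overcomes this difficulty. Let $\pi=(\pi_1,\dots,\pi_n)$ be the constant $1$ if $k$ is odd, and the coordinate functions if $k$ is even. Let $h_i$ be the target with density $\pi_i$. It is a constant in the first case and a linear function in the second.

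**Theorem 2.** Let $f$ have finite variation, and let $\kappa>0$.

(Ta) Let $\xi\in\mathbb R^n$ be standard Gaussian, $f_\xi=f+\kappa\sum_i\xi_ih_i$ and $m_\xi=m+\kappa\,\xi\cdot\pi$. With probability tending to one as $N\to\infty$, every run of *SAOCIF* on $f_\xi$ satisfies

$$\|f_\xi-X_N\|\leqslant C\|m_\xi\|_pN^{-\alpha}\qquad\text{and}\qquad\|f_\xi-X_N\|\leqslant C\sigma_N(f_\xi).$$

(Tb) Run *SAOCIF* with the outputs $(f,\kappa h_1,\dots,\kappa h_n)$, and let $X_N$ be the first output. Then

$$\limsup_{N\to\infty}N^\alpha\|f-X_N\|\leqslant C(\|m\|_p+\kappa).$$

If $\kappa=\|\mu\|$, then $\|f-X_N\|\leqslant C\|\mu\|N^{-\alpha}$ for every $N\geqslant1$.

This is proved in Appendix D. The singular part of $\mu$ does not enter the asymptotic constants.

### 3.3 Comparison with Matching the Residue

**Theorem 3.** For every regular target, every run of *OCMPR* has the following properties.

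(Ta) $\liminf_{N\to\infty}N^\alpha\|f-X_N\|\geqslant c(\|m\|_1\|m\|_q)^{1/2}$, where the right side may be infinite.

(Tb) If $f$ is smooth, then $\limsup_{N\to\infty}N^\alpha\|f-X_N\|\leqslant C(\|m\|_1\|m\|_q)^{1/2}$.

(Tc) If the density has a singularity of order $a>d$, then for large $N$

$$\|f-X_N\|\geqslant c_fN^{-\theta\alpha},\qquad\theta=\frac{2(d+s-a)}{d+2s-a}<1 .$$

This is proved in Appendix E.

For a smooth target, the ratio between the errors of *OCMPR* and *SAOCIF* therefore eventually lies between $c\Delta$ and $C\Delta$, where

$$\Delta=\frac{(\|m\|_1\|m\|_q)^{1/2}}{\|m\|_p}.$$

Since $1/p$ is the mean of $1$ and $1/q$, Hölder's inequality gives $\Delta\geqslant1$. When $\Delta$ is moderate, the unspecified constants leave open which rule has the smaller error.

## 4 Extension to Elliptic Families in Hilbert Spaces

The proofs use only one property of the units. Let $\Omega$ be a closed Riemannian manifold of dimension $d$. Functions on $\Omega$ may be defined locally up to sign, as odd functions on the sphere are. Let $\{v_\omega\}_{\omega\in\Omega}$ be a family in a real Hilbert space $H$, and put $\hat v(\omega)=\langle v,v_\omega\rangle$.

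**Definition.** Let $s>0$ be a non-integer, and $\tau=s+d/2$. The family is *elliptic* of smoothness $s$ if $v\mapsto\hat v$ is an isomorphism of $H$ onto $W^\tau$, and

$$\langle v,w\rangle=\langle L\hat v,\hat w\rangle$$

for a pseudodifferential operator $L$ with symbol in $S^{2\tau}_{1,0}$.

The density of $f$ is $\mu=L\hat f$, so that $\langle f,v\rangle=\langle\mu,\hat v\rangle$ for all $v\in H$. Define $\alpha,p,q$ from $s$ and $d$ as in (1), and let $\pi$ be any fixed finite list of smooth functions without a common zero.

**Proposition 2.**

(Pa) The units of section 3 form an elliptic family with $s=k+1/2$.

(Pb) Proposition 1 and Theorems 1–3 hold for every elliptic family, with $c,C$ depending only on the family, $\pi$ and $\gamma$.

For (Pa), the map $v\mapsto\hat v$ multiplies the spherical harmonics of degree $\ell\equiv k+1\pmod 2$ by the nonzero numbers

$$\lambda_\ell=\pm c_{d,k}\,\frac{\Gamma((\ell-k)/2)}{\Gamma((\ell+k+d+1)/2)}$$

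(see [Rubin 1998; Bach 2017]). By Stirling's expansion, $\lambda_\ell^{-2}$ is comparable to $(1+\ell)^{2\tau}$ and is a symbol of order $2\tau$ in $\ell$. The number $\ell+(d-1)/2$ is the eigenvalue of the first-order elliptic operator $(-\Delta_{S^d}+(d-1)^2/4)^{1/2}$. A symbol of order $2\tau$ applied to such an operator is pseudodifferential of order $2\tau$ [Taylor 1981, Chapter XII]. This gives $L$, and proves (Pa).

The appendices are written for a general elliptic family, and so prove (Pb).

Two other cases are covered whenever $\tau-d/2$ is a positive non-integer:

1. Radial basis function networks on the torus, whose units are the translates of the kernel of $J^{-1}$, with $J=(1-\Delta_\Omega)^{\tau/2}$. The inputs may have any smooth positive density $w$. Here $L=Jw^{-1}J$.
2. Interpolation on a closed manifold with the Matérn kernel of $(1-\Delta_\Omega)^{-\tau}$. The results then describe the native-space errors of $f/P$-greedy and $f$-greedy.

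## 5 Examples

### 5.1 Smooth Targets

Let $m=m_0+M\varphi_\delta$, where $m_0\neq0$ is smooth and $\varphi_\delta$ is a smooth bump of radius $\delta$ and unit $L^1$ norm. The target is a smooth background plus one large, slightly smoothed unit. As $\delta\to0$, the bump disappears from $\|m\|_p$ and $\|m\|_q$, because $p,q<1$. On the other hand, $\|m\|_1\to\|m_0\|_1+M$. So $\Delta$ can be made arbitrarily large, and Theorem 1 is false for *OCMPR*.

### 5.2 Singular Targets

Consider ReLU networks on the circle ($d=k=1$). Up to a constant and a rotation, the density is $f''+f$. For $-1/2<\beta<1$ and $\beta\neq0$, the target $|\sin x|^\beta$ is regular, with one singularity of order $2-\beta$. The error of *SAOCIF* has order $N^{-2}$ for every such $\beta$. The error of *OCMPR* is at least

$$c_fN^{-(4\beta+2)/(\beta+2)} .$$

This is $N^{-8/5}$ for a square-root cusp, and the exponent tends to zero as $\beta\to-1/2$.

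For general $d$ and $k$, take as density a smooth cutoff times the finite part of $|\omega-z|^{-a}$ in local coordinates, with $d<a<d+s$ and $a$ not an integer. Both conditions of regularity follow from homogeneity. So the two rules have different rates in every dimension.

## 6 Conclusions and Future Work

For the networks and the regular targets considered here, both expectations of Romero and Alquézar hold. Selecting frequencies through their interactions is asymptotically as accurate as optimizing them jointly, up to a factor independent of the target. Matching the residue can lose an arbitrarily large factor, or a power of $N$.

Several limits remain. The constants are not explicit and may grow with $d$, and the value of $N$ at which the asymptotic regime begins depends on the target. Theorem 2 makes no claim about a fixed rough target with neither a shift nor auxiliary outputs. The selection step is assumed to be solved globally up to the factor $\gamma$. Finite samples, hidden biases on a bounded domain and analytic activation functions require further work.

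## Appendix A

All radii are at most a small fixed $\rho_0$, and $\nu=\min(s,1)$. For $w\in W^\tau$ we use the equivalent norm $\|w\|=\langle Lw,w\rangle^{1/2}$. The kernel of $L$ is bounded off the diagonal by $C|\omega-y|^{-d-2\tau}$ [Stein 1993, Chapter VI].

A *$\rho$-bump at $y$* is a smooth function supported in $B(y,\rho)$ whose derivatives of order $j$ are bounded by $C_j\rho^{-j}$. We fix a smooth non-increasing $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$, and put $\chi_{y,\rho}(\omega)=\chi(|\omega-y|/\rho)$.

**Lemma 1.** Let $\varphi$ be a $\rho$-bump at $y$, and $w\in W^\tau$.

(La) If the $\varphi_i$ are $\rho_i$-bumps in disjoint balls, then $\|\sum b_i\varphi_i\|^2\leqslant C\sum b_i^2\rho_i^{-2s}$.

(Lb) $|L\varphi(\omega)|\leqslant C\rho^d(\rho+|\omega-y|)^{-d-2\tau}$.

(Lc) Let $M=\|w\|+\rho^{-s}\sup_{B(y,\rho)}|w|$. Then $\|\varphi w\|\leqslant CM$, and
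$$|w(\omega)-w(y)|\leqslant CM\rho^{s-\nu}|\omega-y|^\nu\qquad\text{on }B(y,\rho).$$

(Ld) There is a constant $\vartheta\in(0,1/100)$ with the following property. If every point of $B(y,\rho/4)$ is within $2\vartheta\rho$ of a zero of $w$, then $|w(\omega)|\leqslant C\|w\|(\rho+|\omega-y|)^s$ for all $\omega$.

*Proof.* (La) For an integer $j\geqslant0$, the squared $W^j$ norm is at most $C\sum b_i^2\rho_i^{d-2j}$. Interpolate between $j=0$ and some $j>\tau$.

(Lb) On $B(y,2\rho)$, the symbol bound and the decay of the Fourier transform of $\varphi$ give $C\rho^{-2\tau}$. Elsewhere use the kernel bound.

(Lc) On a unit ball, the Sobolev norm is equivalent to the top-order seminorm plus the $L^2$ norm, and multiplication by a bump is bounded. Rescaling gives the first claim.

Next, $W^\tau\subset C^s$, since $s$ is not an integer. So in normal coordinates at $y$,

$$w(\omega)=Q(\omega)+O(\|w\|\,|\omega-y|^s),$$

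where $Q$ is a polynomial of degree less than $s$. On $B(y,\rho)$ we have $|Q|\leqslant CM\rho^s$, and hence $|\nabla Q|\leqslant CM\rho^{s-1}$ by Markov's inequality for polynomials. This gives the second claim.

(Ld) At the zeros of $w$ in $B(y,\rho)$ we have $|Q|\leqslant C\|w\|\rho^s$. So $S=\sup_{B(y,\rho/4)}|Q|$ satisfies $S\leqslant C\|w\|\rho^s+C\vartheta S$. For small $\vartheta$ this gives $S\leqslant C\|w\|\rho^s$. The claim follows in the chart because $\deg Q<s$, and outside it because $|w|\leqslant C\|w\|$. $\square$

Now fix a finite set $A$, and let $r$ be the residue of $f$. Put

$$u=\hat r,\qquad P(\omega)=\operatorname{dist}\big(v_\omega,\operatorname{span}\{v_y:y\in A\}\big).$$

Then $P(\omega)$ is the supremum of $|w(\omega)|$ over all $w$ that vanish on $A$ and have $\|w\|\leqslant1$. Orthogonality gives

$$u|_A=0,\qquad\langle\mu,w\rangle=\langle Lu,w\rangle\ \text{ if }w|_A=0,\qquad E(A)=\|u\|^2=\langle\mu,u\rangle. \tag{2}$$

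Adding a frequency $\omega\notin A$ reduces $E$ by $u(\omega)^2/P(\omega)^2$. Let $\eta(A)^2$ be the supremum of these reductions. Then

$$|u|\leqslant\eta(A)P\quad\text{on }\Omega. \tag{3}$$

A *scale* is a number $\rho=2^{-j}\rho_0$ with $j\geqslant0$. For each scale, fix a maximal $\vartheta\rho$-separated subset of $\Omega$. The *cells near $y$* at scale $\rho$ are the balls $B(z,\vartheta\rho)$ with $z$ in this subset and $|z-y|<\rho/2$. There are at most $C$ of them. A ball is *empty* if it misses $A$.

Let $\varrho(y)$ be the largest scale such that there is an empty cell near $y$ at that scale and at every smaller one. It exists because $A$ is finite. The next lemma expresses the effect of the interactions.

**Lemma 2.** For all $y$ and $\omega$,

$$P(\omega)\leqslant C(\varrho(y)+|\omega-y|)^s. \tag{4}$$

If $\eta(A)\leqslant\eta$, and $\varphi$ is a $\rho$-bump at $y$ that vanishes on $A$, then

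$$|\langle\mu,\varphi\rangle|\leqslant C\eta\,(\varrho(y)+\rho)^s\rho^{-2s}. \tag{5}$$

*Proof.* If $\varrho(y)=\rho_0$, then (4) follows from $P\leqslant C$. Otherwise $A$ meets every cell near $y$ at scale $2\varrho(y)$, and (Ld) applies.

By (2) and (3), $|\langle\mu,\varphi\rangle|=|\int uL\varphi|\leqslant\eta\int P|L\varphi|$. Inserting (4) and (Lb), and using $d-2\tau=-2s$, gives (5). $\square$

## Appendix B

Let the $\varphi_i$ be $\rho_i$-bumps in disjoint empty balls. Apply (2) and (La) to $w=\sum\rho_i^{2s}\langle\mu,\varphi_i\rangle\varphi_i$. The Cauchy–Schwarz inequality gives

$$E(A)\geqslant c\sum_i\rho_i^{2s}\langle\mu,\varphi_i\rangle^2. \tag{6}$$

To prove Proposition 1 we may assume $m\neq0$. In both cases $\int|m|^p$ is finite. By the theorems of Lebesgue and Egorov, there are finitely many compact sets $K_j\subset\{2^j\leqslant|m|<2^{j+1}\}$ such that

$$S:=\sum_j2^{jp}|K_j|\geqslant c\int|m|^p,$$

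and such that $|\langle\mu,\chi_{y,\rho}\rangle|\geqslant c2^j\rho^d$ for all $y\in K_j$ and all $\rho$ below a fixed positive number.

For small $\eta$, put $\rho_j=(2^{-j}\eta)^{1/(d+s)}$, and take a maximal disjoint family of balls of radius $\rho_j$ with centres in $K_j$. Balls belonging to different $j$ are also disjoint. In total there are at least $c_0S\eta^{-p}$ balls.

For large $N$, choose $\eta$ so that this number is $2N$. Any $N$ frequencies leave at least $N$ of the balls empty, and each of these contributes at least $c\eta^2$ to (6). Hence

$$\sigma_N(f)^2\geqslant cN\eta^2\geqslant cS^{2/p}N^{-2\alpha}.\qquad\square$$

## Appendix C

For a run of *SAOCIF*, write $E_N=E(A_N)$ and $\eta_N=\eta(A_N)$. Since $E_N-E_{N+1}\geqslant\gamma\eta_N^2$, we have $\eta_N\to0$.

**Lemma 3.** If $E_N\leqslant\Lambda\eta_N^{2-p}$ for all $N\geqslant N_0$, then $E_N\leqslant C\Lambda^{2/p}(N-N_0)^{-2\alpha}$ for $N>N_0$.

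*Proof.* Let $b=p/(2-p)=1/(2\alpha)$. Then $E_{N+1}\leqslant E_N(1-\gamma\Lambda^{-1-b}E_N^b)$. As long as the errors are positive, this gives $E_{N+1}^{-b}\geqslant E_N^{-b}+b\gamma\Lambda^{-1-b}$. Sum over $N$. $\square$

So Theorem 1 follows once we prove that, for all sufficiently small $\eta$ and every finite $A$ with $\eta(A)\leqslant\eta$,

$$E(A)\leqslant C\eta^{2-p}\int|m|^p. \tag{7}$$

By (2) and (3), the main task is to bound $P|m|$. We write $\varrho$ for $\varrho(y)$.

*Step 1: away from the singularities.* Let $K$ be a compact set disjoint from $\Sigma$. In this step, constants with subscript $f$ may also depend on $K$. Fix an integer $M>2\tau s/d$.

Let $y\in K$ with $m(y)\neq0$, and let $Q$ be the Taylor polynomial of $m$ at $y$ of degree $M-1$. For scales $\rho$ up to some $\rho_f$, we have $|m-Q|\leqslant C_f\rho^M$ on $B(y,\rho)$. If also $\rho\leqslant\varrho$, take an empty cell $B(z,\vartheta\rho)$ near $y$, and put

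$$\varphi=\chi_{z,\vartheta\rho}\,Q\Big/\sup_{B(y,\rho)}|Q| .$$

By the equivalence of norms on polynomials of degree less than $M$, this is a $\rho$-bump with $\int\varphi Q\geqslant c\rho^d|m(y)|$. So (5) gives

$$|m(y)|\leqslant C\eta\varrho^s\rho^{-2\tau}+C_f\rho^M. \tag{8}$$

Let $\rho_y\leqslant\rho_f$ be the largest scale at which the last term is at most $|m(y)|/2$. Since $m$ is bounded on $K$, we have $\rho_y\geqslant c_f|m(y)|^{1/M}$. There are two cases.

- If $\varrho\leqslant\rho_y$, take $\rho=\varrho$ in (8). Then $|m(y)|\varrho^{d+s}\leqslant C\eta$, and (4) gives $P(y)|m(y)|\leqslant C\eta^{1-p}|m(y)|^p$.
- If $\varrho>\rho_y$, take $\rho=\rho_y$. Then $|m(y)|^{1+2\tau/M}\leqslant C_f\eta$, and so $P(y)|m(y)|\leqslant C_f\eta^{M/(M+2\tau)}$.

The choice of $M$ means that $M/(M+2\tau)>1-p$. Therefore, uniformly in $A$,

$$\int_KP|m|\leqslant\eta^{1-p}\Big(C\int|m|^p+o(1)\Big). \tag{9}$$

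*Step 2: near a singularity.* Let $z\in\Sigma$ have order $a$. Fix a scale $b_0$ such that the regularity conditions hold on $B(z,2b_0)$. Let $\delta=|y-z|<b_0$, and let $\rho\leqslant\min(\varrho,b_0)$ be a scale.

An empty cell near $y$ at scale $\rho$ contains a ball of radius $\vartheta\rho/3$ that avoids $z$. On this ball $m$ has constant sign and $|m|\geqslant c_f(\delta+\rho)^{-a}$. So (5) gives

$$(\delta+\rho)^{-a}\leqslant C_f\eta\varrho^s\rho^{-2\tau}.$$

For small $\eta$ this is impossible with $\rho=b_0$. Hence $\varrho<b_0$, and taking $\rho=\varrho$ gives

$$\varrho^{d+s}\leqslant C_f\eta(\delta+\varrho)^a .$$

Put $\ell=\eta^{1/(d+s-a)}$. The last inequality implies $\varrho\leqslant\max(\delta,C_f\ell)$. For $\delta\geqslant\ell/2$ it therefore gives $\varrho^{d+s}\leqslant C_f\eta\delta^a$, and so

$$P(y)|m(y)|\leqslant C_f\eta^{1-p}|m(y)|^p. \tag{10}$$

It also gives $\varrho(z)\leqslant C_f\ell$. By (4), $|u|\leqslant P\|u\|\leqslant C_f\ell^s\|u\|$ on $B(z,\ell)$. Then (Lc) and the second regularity condition give

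$$|\langle\mu,\chi_{z,\ell}u\rangle|\leqslant C_f\ell^{d+s-a}\|u\|=C_f\eta E(A)^{1/2}. \tag{11}$$

*Step 3: conclusion.* Choose $b<b_0$ so small that, with the constant of (10), the integral of $C_f|m|^p$ over the balls $B(z,b)$, $z\in\Sigma$, is at most $\int|m|^p$. Let $K$ be the complement of these balls. In $E(A)=\langle\mu,u\rangle$, bound the terms $\chi_{z,\ell}u$ by (11), and the rest by (3), (9) and (10). This gives

$$E(A)\leqslant C_f\eta E(A)^{1/2}+\eta^{2-p}\Big(C\int|m|^p+o(1)\Big).$$

The first term is at most $E(A)/2+C_f\eta^2$. Since $\int|m|^p>0$, (7) follows for small $\eta$. $\square$

## Appendix D

For a cell $B=B(z,\vartheta\rho)$, let $\mu_B=\langle\mu,\chi_{z,\vartheta\rho}\rangle/\int\chi_{z,\vartheta\rho}$. We take $\rho_0$ so small that the vector of averages $\pi_B$ has norm at least $c$ for every cell.

Put $t=\eta^{1/(d+s)}$, so that $\eta t^s=\eta^{2-p}$. If $\eta(A)\leqslant\eta$, then (5) shows that some cell $B$ near $y$ at scale $\varrho(y)$ satisfies

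$$(\varrho(y)/t)^{d+s}|\mu_B|\leqslant C_1. \tag{12}$$

**(Ta)** Let $\mu_\xi$ be the density of $f_\xi$. Its singular part $\mu^{\rm s}$ does not depend on $\xi$.

Let $\Theta_\eta(\xi,y)$ be the supremum of $\rho/t$ over the scales $\rho$ at which some cell near $y$ has $(\rho/t)^{d+s}|(\mu_\xi)_B|\leqslant C_1$. Set $\Theta_\eta=0$ if there is no such scale. This quantity does not depend on $A$. Whenever $\eta(A)\leqslant\eta$, we have

$$\varrho(y)\leqslant t\Theta_\eta,\qquad P(y)\leqslant Ct^s\Theta_\eta^s,\qquad E(A)\leqslant\eta\int P\,d|\mu_\xi|. \tag{13}$$

Each $(\mu_\xi)_B$ is Gaussian with variance at least $c\kappa^2$. Summing over cells and scales gives, for all $y$, $\eta$ and $K>0$,

$$\Pr(\Theta_\eta>K)\leqslant C\kappa^{-1}K^{-(d+s)}. \tag{14}$$

So $\Theta_\eta^s(1+|\xi|)$ has a moment of some order greater than one that is bounded uniformly in $y$ and $\eta$. It is therefore uniformly integrable for the product of the law of $\xi$ with any finite measure on $\Omega$.

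*The absolutely continuous part.* For almost every $(\xi,y)$, all the countably many cell averages are nonzero, and those near $y$ converge to $m_\xi(y)\neq0$ as the scale tends to zero. As $\eta\to0$, it follows first that $t\Theta_\eta\to0$, and then that

$$\limsup_{\eta\to0}\Theta_\eta^s|m_\xi(y)|\leqslant C_1^{1-p}|m_\xi(y)|^p .$$

Also $|m_\xi|\leqslant|m|+C\kappa|\xi|$. By uniform integrability,

$$\mathbb E\int\big(\Theta_\eta^s|m_\xi|-C_1^{1-p}|m_\xi|^p\big)_+\longrightarrow0. \tag{15}$$

*The singular part.* For an integer $K\geqslant1$ let $\delta=K^{-2s/\nu}$. Call $K$ *good* at $(\xi,y)$ if

$$Kt\leqslant\rho_0,\qquad\Theta_\eta\leqslant K,\qquad|\langle\mu_\xi,\chi_{y,\delta t}\rangle|>C_2K^s\delta^{-2s}t^d .$$

If $C_2$ is large and $K$ is good, (5) forces $A$ to meet $B(y,\delta t)$. Then (4) and (Lc), with $\rho=Kt$, give

$$P(y)\leqslant C(Kt)^{s-\nu}(\delta t)^\nu\leqslant CK^{-s}t^s .$$

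Hence $P(y)\leqslant Ct^sS_\eta$, where $S_\eta$ is the infimum of $\Theta_\eta^s$ and of the numbers $K^{-s}$ with $K$ good.

By the differentiation theorem for measures, $\rho^{-d}\mu(B(y,\rho))$ tends to $+\infty$ or to $-\infty$ for $|\mu^{\rm s}|$-almost every $y$. Since $\chi$ is non-increasing, the same holds for $\rho^{-d}\langle\mu_\xi,\chi_{y,\rho}\rangle$. So for fixed $K$, the first and third conditions eventually hold almost everywhere. The second fails with the probability bounded in (14). Thus $S_\eta\to0$ in measure, and uniform integrability gives

$$\mathbb E\int S_\eta\,d|\mu^{\rm s}|\longrightarrow0. \tag{16}$$

*Counting the steps.* Let $\Lambda=C\int|m_\xi|^p$, which is positive almost surely. By (13), (15) and (16), there are random variables $Z_\eta\geqslant0$ such that

$$\eta(A)\leqslant\eta\quad\Longrightarrow\quad E(A)\leqslant\eta^{2-p}(\Lambda+Z_\eta).$$

Their means are bounded uniformly in $\eta$, and tend to zero as $\eta\to0$.

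Let $N(\eta)$ be the first $N$ with $\eta_N\leqslant\eta$. It is zero for large $\eta$. Every step from $N(2\eta)$ to $N(\eta)$ reduces the squared error by at least $\gamma\eta^2$, so

$$N(\eta)-N(2\eta)\leqslant C\eta^{-p}(\Lambda+Z_{2\eta}).$$

Put $Y_\eta=\sum_{i\geqslant0}2^{-ip}Z_{2^i\eta}$, whose mean also tends to zero. Summing gives, for every run,

$$N(\eta)\leqslant C_3\eta^{-p}(\Lambda+Y_\eta),\qquad E_{N(\eta)}\leqslant\eta^{2-p}(\Lambda+Y_\eta).$$

Given $N$, let $\eta$ be the smallest integer power of two with $2C_3\Lambda\eta^{-p}\leqslant N$. On the event $1/K\leqslant\Lambda\leqslant K$, this $\eta$ is one of boundedly many deterministic values, all of which tend to zero as $N\to\infty$. A union bound, followed by $K\to\infty$, gives $\Pr(Y_\eta\leqslant\Lambda)\to1$.

On that event $N(\eta)\leqslant N$, and

$$E_N\leqslant2\Lambda\eta^{2-p}\leqslant C\Lambda^{2/p}N^{-2\alpha}.$$

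This is the first claim. The second follows from Proposition 1 applied to $f_\xi$.

**(Tb)** Now $E$ and $\eta(A)$ refer to the total error. Inequalities (3) and (5) hold for each output, and $P$ and $\varrho$ are common to all outputs. Applying (12) to the auxiliary outputs on one empty cell gives

$$\varrho\leqslant K_0t,\qquad K_0=C\kappa^{-1/(d+s)} .$$

Therefore the total error satisfies $E(A)\leqslant C\eta^{2-p}\kappa^{p-1}(\|\mu\|+\kappa)$. When $\kappa=\|\mu\|$, Lemma 3 with $N_0=0$ gives the bound for every $N$.

For general $\kappa$, the auxiliary outputs contribute at most $C\kappa^p\eta^{2-p}$. For the first output, define $\Theta_\eta$ as before, with $\xi=0$ and using only the scales $\rho\leqslant K_0t$. Then $\Theta_\eta\leqslant K_0$ and $t\Theta_\eta\to0$. So the pointwise limits above hold, and dominated convergence gives (15) and (16) without expectations. Hence, for small $\eta$,

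$$E(A)\leqslant C\eta^{2-p}\Big(\int|m|^p+\kappa^p\Big).$$

Lemma 3 completes the proof. $\square$

## Appendix E

We first show that matching the residue keeps the frequencies apart.

**Lemma 4.** Suppose that $|u|\leqslant\varepsilon$ on $\Omega$, and that on $B(y,\rho)$ the density is a function with $|m|\leqslant\varepsilon\rho^{-2\tau}$. Then

$$|u(y)|\leqslant C\varepsilon\big(\operatorname{dist}(y,A)/\rho\big)^\nu .$$

*Proof.* Let $D$ be the supremum of $t^{2s}\|\chi_{z,t}u\|^2$ over the pairs $(z,t)$ with $|z-y|+8t\leqslant\rho$. It is finite by (Lc). For such a pair put $\psi=\chi_{z,t}$ and $w=\chi_{z,4t}u$, so that $\psi u=\psi w$. Since $\psi^2u$ vanishes on $A$, (2) gives

$$\|\psi u\|^2=\langle\mu,\psi^2u\rangle-\langle L(u-w),\psi^2u\rangle+\langle[L,\psi]w,\psi w\rangle .$$

The first term is at most $C\varepsilon^2t^{-2s}$ by hypothesis. So is the second, by the kernel bound, because $u-w$ vanishes on $B(z,2t)$.

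For the third term, work in a chart and split the symbol of $L$ smoothly where the dual variable has size $1/t$. The low part has kernel $O(t^{-d-2\tau})$, and contributes at most $C\varepsilon^2t^{-2s}$. After dilation by $t$ and multiplication by $t^{2\tau}$, the high part lies in a bounded subset of $S^{2\tau}_{1,0}$. Its commutator with the dilated $\psi$ therefore has order $2\tau-1$, uniformly in $z$ and $t$. It contributes at most $Ct^{-2s}\|w(t\,\cdot)\|^2_{W^{\tau-1/2}}$.

Interpolating this norm between $L^2$ and $W^\tau$, we obtain for every $\lambda>0$

$$t^{2s}\|\psi u\|^2\leqslant\lambda t^{2s}\|w\|^2+C_\lambda\varepsilon^2 .$$

Cover $B(z,4t)$ by at most $C$ balls $B(z_i,t/8)$ with $|z_i-z|\leqslant4t$. The pairs $(z_i,t/2)$ are admissible in the definition of $D$. A partition of unity writes $w$ as a sum of bumps times the functions $\chi_{z_i,t/2}u$. By (Lc), $t^{2s}\|w\|^2\leqslant C(D+\varepsilon^2)$.

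Thus $D\leqslant C\lambda(D+\varepsilon^2)+C_\lambda\varepsilon^2$, and a small $\lambda$ gives $D\leqslant C\varepsilon^2$. If $\operatorname{dist}(y,A)\leqslant\rho/16$, apply the second part of (Lc) to $\chi_{y,\rho/8}u$. Otherwise the claim is trivial. $\square$

Consider a run of *OCMPR*. Let $\varepsilon_i=\sup|u|$ after $i$ steps, and let $\varepsilon=\min_{i\leqslant N}\varepsilon_i$. Step $i+1$ reduces the squared error by at least $c\varepsilon_i^2$, so $\varepsilon\to0$ as $N\to\infty$. Also $\varepsilon>0$, since a regular target is not a finite network. We use two facts.

1. *Covering.* If a $\rho$-bump $\varphi$ vanishes on $A_N$, then $|\langle\mu,\varphi\rangle|\leqslant C\varepsilon\rho^{-2s}$. This follows from (2) and (Lb) at a step where the minimum $\varepsilon$ is attained.
2. *Separation.* If $i\leqslant N$, and $B(\omega_i,\rho)$ avoids $\Sigma$ and has $|m|\leqslant\varepsilon\rho^{-2\tau}$ on it, then $\omega_i$ is at distance at least $c\rho$ from all earlier frequencies. This follows from the selection rule and Lemma 4, applied with $\varepsilon_{i-1}\geqslant\varepsilon$.

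**(Ta)** Choose finitely many compact sets $K_j\subset\{2^j\leqslant|m|<2^{j+1}\}\setminus\Sigma$, and put $\rho_j=(2^{-j}\varepsilon)^{1/(2\tau)}$. For large $N$, on balls of radius $C\rho_j$ with centres in $K_j$, the density has constant sign and size comparable to $2^j$.

By covering, every such ball meets $A_N$ if $C$ is large enough. Counting disjoint balls gives

$$N\geqslant c\varepsilon^{-q}\sum_j2^{jq}|K_j|. \tag{17}$$

By separation, every ball of radius $\rho_j$ with centre in $K_j$ contains an empty ball of radius $c\rho_j$. So (6) gives

$$E(A_N)\geqslant c\sum_j|K_j|\rho_j^{-d}\cdot\rho_j^{2s}(2^j\rho_j^d)^2=c\varepsilon\sum_j2^j|K_j| .$$

Eliminate $\varepsilon$, using $1/q=2\alpha$, and let the sets $K_j$ exhaust $\{m\neq0\}$ up to a null set. This proves (Ta).

**(Tb)** By (2) and the monotonicity of the error, $E(A_N)\leqslant\varepsilon\|m\|_1$.

Since $m$ is continuous and not identically zero, we can cover $\Omega$ by finitely many small balls $B_i$ of bounded overlap, and choose numbers $M_i>\sup_{2B_i}|m|$, so that $\sum|B_i|M_i^q\leqslant C\int|m|^q$. For large $N$, separation shows that $B_i$ contains at most $C|B_i|(M_i/\varepsilon)^q$ frequencies. Summing gives $\varepsilon\leqslant C\|m\|_qN^{-2\alpha}$, which proves (Tb).

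**(Tc)** Let $z$ have order $a$. Put $\ell=\varepsilon^{1/(d+2s-a)}$, and take $y$ with $|y-z|=\ell$. On $B(y,\ell/2)$ the density has constant sign and size comparable to $\ell^{-a}=\varepsilon\ell^{-2\tau}$. By separation, this ball contains an empty ball of radius $c_f\ell$. Then (6) gives

$$E(A_N)\geqslant c_f\ell^{2(d+s-a)}=c_f\varepsilon^\theta .$$

Finally, $\varepsilon\geqslant c_fN^{-2\alpha}$ by (17). $\square$
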